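# Nested expectations and the limits of closed-form consumption-portfolio choice in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the consumption-portfolio problem in an incomplete Brownian market is solved by one formula, valid for all bounded price dynamics, that is built from price data with finitely many nested conditional expectations. The agent has homothetic recursive utility, whose aggregator separates into a consumption term and a strongly convex risk penalty of quadratic growth, and faces a convex trading constraint with nonempty interior. Such a formula for the value exists exactly when three conditions hold: utility is time-additive CRRA toward marketed risk, with coefficient $\gamma>1/2$; relative risk aversion toward non-marketed risk is $2-1/\gamma$; and trading is otherwise unconstrained unless $\gamma=1$. Among Epstein–Zin utilities, only the logarithmic one qualifies. For unconstrained power utility of terminal wealth, we determine up to an additive constant the depth of nesting needed for accuracy $\varepsilon$ over horizon $T$. In that case we also rule out formulas that use the non-marketed Brownian motion, under continuity and integrability conditions.

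## 1. Introduction

We study the limits of explicit solutions to the Merton (1971) problem. With complete markets and time-additive power utility, the value is a function of a single expectation involving the state price density, whatever the price dynamics (Cox and Huang, 1989; Karatzas et al., 1987). With incomplete markets, no comparable formula is known beyond the logarithmic case. This paper shows that, in a precise and broad sense, there is none, and it finds all the exceptions within a large class of recursive preferences.

A *price formula* is an expression assembled from the short rate, the price of risk, and asset returns. It may use arbitrary measurable functions, stochastic calculus, and any number of conditional expectations. Its *depth* is the number of times conditional expectations are nested. We require one formula to be valid for all bounded price dynamics, as the complete-markets formula is. Solutions for special parametric dynamics are therefore not ruled out, and neither are iterations of unbounded depth.

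Our starting point is an observation of Schroder and Skiadas (2003, Proposition 42). An agent with relative risk aversion $\gamma_N<2$ toward a risk that cannot be traded has the same value, per unit of wealth, as an agent who can trade that risk and whose aversion to it is $1/(2-\gamma_N)$. If this number equals the aversion $\gamma_M$ toward marketed risk, and intertemporal substitution is that of additive utility, then the complete-markets formula applies.

Theorem 5 shows that this coincidence is the only source of price formulas. It covers time- and state-independent homothetic aggregators that separate into a consumption term and a strongly convex risk penalty of quadratic growth, possibly kinked, together with any convex constraint having nonempty interior. The value has a formula of depth one or no formula of finite depth. Under expected utility, $\gamma_M=\gamma_N$, and the equation $\gamma=1/(2-\gamma)$ leaves only $\gamma=1$. For Epstein–Zin utility with $\gamma\neq1$, the optimal portfolio has no price formula either.

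The obstruction can be measured exactly. For unconstrained power utility of terminal wealth with $\gamma\ne1$, and coefficients bounded by one, Theorem 9 shows that the smallest depth giving the logarithm of the certainty equivalent within $\varepsilon$ is

$$
\frac{\log T}{\log(1/\theta)}+\log_2\log\frac1\varepsilon+O(1),\qquad \theta=1-\min\{\gamma,1/\gamma\}.
$$

If instead $\gamma_M$ and $\gamma_N$ lie on opposite sides of one, the depth grows at least linearly in $T$, and approximating the value is PSPACE-hard. Theorem 11 extends the impossibility result, for unconstrained terminal wealth problems with quadratic risk penalty, to sufficiently continuous formulas that may also use the non-marketed Brownian motion.

The known explicit solutions for incomplete markets restrict the dynamics. They include the affine and quadratic models of Kim and Omberg (1996), Schroder and Skiadas (2003), and Liu (2007), and the constant-correlation formulas of Zariphopoulou (2001) and Tehranchi (2004). With stochastic correlation, Frei and Schweizer (2008) obtain a similar representation, whose exponent is bounded but not explicit. General solutions are characterized implicitly, by duality (He and Pearson, 1991; Matoussi and Xing, 2018) or by backward stochastic differential equations (BSDEs) (Hu et al., 2005; Xing, 2017). Picard-based schemes for BSDEs, such as those of Briand and Labart (2014) and Hutzenthaler et al. (2022), increase the nesting as accuracy improves. We know of no earlier proof that unbounded nesting is necessary for portfolio choice.

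Methodologically, we use the hierarchy of adapted distributions of Hoover and Keisler (1984), who showed that its levels are distinct. Its role in stochastic optimization is discussed by Bartl et al. (2021). The idea that indifference to the timing of information forces an additive or entropic form appears in Skiadas (1998) and Kupper and Schachermayer (2009). Our argument shows that, for the optimized value, invariance at any finite level of the hierarchy already forces such a form. The upper bound in Theorem 9 combines an entropic proximal iteration, in the spirit of Blahut (1972) and Lu et al. (2018), with policy iteration viewed as Newton's method (Puterman and Brumelle, 1979).

Section 2 defines the problem and price formulas. Section 3 gives the classification, and Section 4 treats quadratic risk penalties. The longer proofs are in the appendix.

## 2. Optimality and price formulas

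This section states the BSDE for the value, defines the class of formulas, and gives a method for constructing markets that formulas cannot distinguish.

### 2.1. Market and optimality

Information is the augmented filtration $\{\mathcal F_t:t\in[0,T]\}$ of a $d$-dimensional Brownian motion $B=(B_M,B_N)$. The block $B_M$ has dimension $n$, where $1\le n<d$. In particular, $B_1$ is marketed and $B_d$ is not. Vectors in $\mathbb R^d$ are split in the same way, and $E_t$ denotes conditional expectation given $\mathcal F_t$.

A *market* is a pair $(r,\eta)$ of bounded progressively measurable processes, valued in $\mathbb R$ and $\mathbb R^n$. The short rate is $r$, and excess returns follow $dR=\eta\,dt+dB_M$. Normalizing volatility in this way only strengthens our negative results.

The agent consumes at the rate $\rho$ per unit of wealth and holds portfolio proportions $\psi\in K$. Wealth $W$ and utility $U$ satisfy

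$$
\frac{dW}{W}=(r-\rho)\,dt+\psi'dR,\qquad
\frac{dU}{U}=-\Big(g\Big(\frac{\rho W}{U}\Big)-\Gamma(\sigma^U)\Big)dt+\sigma^{U\prime}dB,\qquad U_T=W_T .
$$

**Condition 1** (Standing assumption).

1. The set $K\subseteq\mathbb R^n$ is closed and convex, contains zero, and has nonempty interior.
2. The function $\Gamma:\mathbb R^d\to[0,\infty)$ is strongly convex, $\Gamma(0)=0$, and $|\Gamma(\sigma)-\Gamma(\tilde\sigma)|\le C(1+|\sigma|+|\tilde\sigma|)|\sigma-\tilde\sigma|$ for some $C$.
3. Either $g$ is strictly concave and differentiable, with $g'$ mapping $(0,\infty)$ onto $(0,\infty)$, or there is no intermediate consumption, in which case $g=\rho=0$.

This includes Epstein–Zin utility, source-dependent risk aversion, and first-order risk aversion, for example $\Gamma(\sigma)=\sum_i\kappa_i|\sigma_i|+\frac12\sigma'Q\sigma$ with $\kappa_i\geq0$ and $Q$ positive definite.

Let $\phi(y)=\max_{\rho>0}\{g(\rho e^{-y})-\rho\}$, with $\phi=0$ if there is no intermediate consumption. The function $\phi$ is $C^1$, and $-\phi'(y)$ is the optimal $\rho$. Define also

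$$
h(\eta,z)=\tfrac12|z|^2+\max_{\psi\in K}\{\psi'(\eta+z_M)-\Gamma(z_M+\psi,z_N)\}. \tag{1}
$$

The maximizer is unique and grows at most linearly in $(\eta,z)$. In terms of $\ell=\log(U/W)$, the first-order conditions of Schroder and Skiadas (2003, Condition 22) take the form

$$
d\ell_t=-\big(r_t+\phi(\ell_t)+h(\eta_t,Z_t)\big)dt+Z_t'dB_t,\qquad \ell_T=0. \tag{2}
$$

The driver is nonincreasing in $\ell$, and its Lipschitz constant in $z$ grows linearly. We use the following standard facts (Kobylanski, 2000; Kazamaki, 1994).

- For every bounded terminal condition, (2) has a unique solution with $\ell$ bounded and $\int Z'dB$ a BMO martingale. These bounds, and hence all moments of $\int|Z|^2dt$, are controlled by the bounds on the data.
- The stochastic exponential of a BMO martingale is a probability density in some $L^p$, $p>1$. The associated Girsanov transformation preserves BMO.
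- By linearization, solutions obey the comparison principle, and $\ell_0$ is continuous under bounded convergence in probability of the terminal condition.

Call a strategy *admissible* if it has a utility process for which $\log(U/W)$ is bounded with BMO martingale part. By Itô's lemma, $\log(U/W)$ then solves (2) with the maxima replaced by their values at $(\psi,\rho)$. Comparison shows that the maximizers form an optimal admissible strategy, with utility $We^\ell$. We call $\ell_0$ the *value* of the market.

### 2.2. Price formulas

The price data are the continuous path $X^0=(B_M,\int r\,dt,\int\eta\,dt)$. Following Hoover and Keisler (1984), define

$$
X^{k+1}=\Big(X^k,\ \big(P[X^k\in\cdot\mid\mathcal F_t]\big)_{t\in\mathbb Q\cap[0,T]}\Big).
$$

Each $X^k$ takes values in a Polish space. Two markets are *$k$-equivalent* if $X^k$ has the same law in both. By convention, all markets are $(-1)$-equivalent.

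**Definition 2.** A *price formula of depth $k$* is an expression, the same in all markets, obtained from $X^0$ by Borel functions, limits in probability, and conditional expectations, with the latter nested at most $k$ deep. The value has *finite order* if, for some $k$, any two $k$-equivalent markets have the same value.

A price formula of depth $k$ is almost surely a Borel function of $X^k$, and the same function serves in two $k$-equivalent markets. This follows by induction. A conditional expectation of a function of $X^j$ at a rational date is an integral against a component of $X^{j+1}$. Other dates are reached by continuity of martingales. A limit in probability is an almost sure limit along a subsequence that can be chosen from the law alone.

Consequently, *a price formula of depth $k$ has the same law in $k$-equivalent markets*. In particular, a value that is given by a price formula has finite order.

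Time integrals, stochastic integrals, and covariations are limits in probability of elementary sums, and add no depth. Neither does splitting a local martingale $\int Z'dB$ into $\int Z_M'dB_M$ and $\int Z_N'dB_N$, since $Z_M$ is the derivative of its covariation with $B_M$.

**Remark 3.** A price formula sees non-marketed information through conditional expectations, but it cannot refer to $B_N$ itself. Some restriction of this kind is needed when arbitrary Borel functions are allowed, because the law of $(B,r,\eta)$ encodes the whole market. Section 4.4 allows $B_N$ and restricts the functions instead.

### 2.3. Grafting markets

Markets on $[t,T]$, their values, and their equivalence are defined in the same way, using the increments of $B$ after $t$.

Fix a *window* $[t,t']$ with bounded deterministic coefficients, and markets $A_1,\dots,A_m$ on $[t',T]$. Let $I\in\{1,\dots,m\}$ be determined by the increments of $B$ on the window. The *graft* is the market on $[t,T]$ that uses the window's coefficients and then follows $A_I$.

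Let $V$ be the path of increments of $B_M$ on the window. Write $\mathcal E(\xi)$ for the time-$t$ solution of (2) with terminal condition $\xi$ at $t'$. If $A_i$ has value $y_i$, the graft has value $\mathcal E(y_I)$.

**Lemma 4.** *Suppose $A_1,\dots,A_m$ are $k$-equivalent, where $k\ge-1$.*

(a) *All grafts are $k$-equivalent.*

(b) *Two grafts for which $(V,I)$ has the same law are $(k+1)$-equivalent.*

**Proof.** Let $X^j_i$ denote the variable $X^j$ of market $A_i$. For $j\le k$, its law $\nu_j$ does not depend on $i$. We claim that, for $0\le j\le k+1$, the graft satisfies

$$X^j=\Psi_j(V,X^j_I),$$

where the Borel map $\Psi_j$ does not depend on the choice of $I$. For $j=0$, this map concatenates paths. Suppose the claim holds for some $j\le k$, and consider the conditional law of $X^j$ given $\mathcal F_s$.

If $s\ge t'$, this is the image under $\Psi_j(V,\cdot)$ of the conditional law of $X_I^j$, which is a component of $X_I^{j+1}$.

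If $s<t'$, we use the fact that $X_I^j$ is independent of $\mathcal F_{t'}$ with law $\nu_j$, whatever $I$ is. The conditional law is therefore a fixed function of $V$ stopped at $s$.

This proves the claim for $j+1$. Part (a) follows because $V$ and $X^k_I$ are independent with fixed laws. Part (b) follows because the law of $(V,X_I^{k+1})$ is determined by that of $(V,I)$. $\square$

## 3. Preferences that admit a price formula

We now state the classification and apply it to Epstein–Zin utility.

### 3.1. The classification

**Theorem 5.** *Under Condition 1, the following are equivalent.*

(a) *The value has finite order.*

(b) *The value is given in all markets by a price formula of depth one.*

(c) *For some $\gamma>1/2$,*

$$\Gamma(\sigma)=\frac\gamma2|\sigma_M|^2+\frac12\Big(2-\frac1\gamma\Big)|\sigma_N|^2;$$

*if there is intermediate consumption, then $g'(c)=\beta c^{-\gamma}$ for some $\beta>0$; and if $\gamma\ne1$, then $K=\mathbb R^n$.*

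*If (c) fails, then for every $k$ and $t<T$ there are $k$-equivalent markets on $[t,T]$ with different values.*

The formulas in case (c) are the familiar ones. Set $\beta=0$ if there is no intermediate consumption, and let $a=1/\gamma-1$. If $\gamma\ne1$, then $\phi(y)=c_0+\beta^{1/\gamma}e^{-ay}/a$ for a constant $c_0$, and

$$
e^{a\ell_0}=E\Big[e^{ac_0T}\pi_T^{-a}+\beta^{1/\gamma}\int_0^Te^{ac_0t}\pi_t^{-a}dt\Big],\qquad
\frac{d\pi}{\pi}=-r\,dt-\eta'dB_M,\quad\pi_0=1. \tag{3}
$$

If $\gamma=1$, then $\phi(y)=c_0-\beta y$, and

$$
\ell_0=E\int_0^Te^{-\beta t}\Big(r_t+c_0+\max_{\psi\in K}\big\{\psi'\eta_t-\tfrac12|\psi|^2\big\}\Big)dt. \tag{4}
$$

The proof, in the appendix, rests on a bootstrap. Suppose the value is sensitive to the timing of information for arbitrarily small payoffs. Then any difference in value that is invisible at depth $k$ can be turned into one that is invisible at depth $k+1$. If there is no such sensitivity, the driver of (2) satisfies functional equations whose only solutions are those in (c).

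### 3.2. Epstein–Zin utility

**Corollary 6.** *Let $\Gamma(\sigma)=\gamma|\sigma|^2/2$ and $g'(c)=\beta c^{-\alpha}$, with $\alpha,\beta,\gamma>0$.*

(a) *The value has a price formula if and only if $\gamma=\alpha=1$.*

(b) *If $\alpha\ne1$, the initial optimal consumption rate has no price formula.*

(c) *If $\gamma\ne1$, the optimal trading strategy has no price formula.*

*Without intermediate consumption, (a) and (c) hold with the condition on $\alpha$ omitted.*

**Proof.** Part (a) follows from Theorem 5, since $\gamma=2-1/\gamma$ only for $\gamma=1$. Part (b) follows from (a) and $\rho_0=\beta^{1/\alpha}e^{(1-1/\alpha)\ell_0}$.

For (c), note that $\psi$ is the projection of $(\eta+(1-\gamma)Z_M)/\gamma$ on $K$. Take $k$-equivalent markets $A_1,A_2$ on $[T/2,T]$ with different values. On the window $[0,T/2]$, let $r=0$ and $\eta=\gamma\psi_0$, where $\psi_0$ is interior to $K$.

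If $I=1$ always, then $Z=0$ and $\psi=\psi_0$ on the window. If $I$ is determined by the sign of $B_1(T/2)$, then $Z_N=0$ on the window, and $Z_M$ cannot vanish identically because $\ell_{T/2}$ is random. Wherever $Z_M\ne0$ we have $\psi\ne\psi_0$. The two grafts are $k$-equivalent by Lemma 4(a), but their optimal strategies have different laws. $\square$

## 4. Quadratic risk penalties

In this section we measure how far the problem is from having a formula. The following is assumed throughout.

**Condition 7** (Standing assumption). There is no intermediate consumption, $K=\mathbb R^n$, and $\Gamma(\sigma)=\frac12(\gamma_M|\sigma_M|^2+\gamma_N|\sigma_N|^2)$.

Expected power utility of terminal wealth is the case $\gamma_M=\gamma_N$. Define the *exponents*

$$a_M=\frac1{\gamma_M}-1,\qquad a_N=1-\gamma_N,$$

and let $H$ be the diagonal matrix with blocks $a_MI_n$ and $a_NI_{d-n}$. This is the matrix $H$ of Schroder and Skiadas (2003, Proposition 44). Equation (2) becomes

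$$
d\ell=-\Big(r+\frac{|\eta|^2}{2\gamma_M}+a_M\eta'Z_M+\frac12Z'HZ\Big)dt+Z'dB. \tag{5}
$$

By Theorem 5, a price formula exists exactly when $a_M=a_N$.

### 4.1. An explicit construction

**Lemma 8.** *Suppose two $k$-equivalent markets on $[t',T]$ have values $y$ and $y+\Delta$, with $\Delta>0$. Let $t<t'$ and $p\in(0,1)$. Then there are two $(k+1)$-equivalent grafts, with $r=\eta=0$ on $[t,t')$, whose values are $y+m(a_N)$ and $y+m(a_M)$, where*

$$m(c)=\frac1c\log\big(1-p+pe^{c\Delta}\big),\qquad m(0)=p\Delta .$$

**Proof.** Split the window into two periods of any positive lengths. Let $\upsilon$ be a uniform variable on $(0,1)$ obtained from the increment of $B_d$ in the first period. Obtain $\upsilon'$ likewise from $B_1$ in the second period.

The first graft selects the better market when $\upsilon<p$. The second selects it when the fractional part of $\upsilon+\upsilon'$ is below $p$. In both, the better market has probability $p$ independently of $V$, so Lemma 4(b) applies.

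Over a period in which the continuation value depends on a single source with exponent $c$, equation (5) makes $e^{c\ell}$ a martingale, or $\ell$ itself if $c=0$. In the first graft, the selection is resolved by $B_d$, which gives the value $y+m(a_N)$. In the second, the value at the end of the first period is $y+m(a_M)$ for every $\upsilon$, and hence so is the value at $t$. $\square$

The function $m$ is strictly increasing. Thus, if $a_M\ne a_N$, Lemma 8 can be iterated indefinitely, and the two values never coincide. We always start from the markets with $\eta=0$ and $r=\pm1$ on $[T/2,T]$, whose values differ by $T$, and we place all windows in $[0,T/2]$.

### 4.2. The depth needed for a given accuracy

Let $k(T,\varepsilon)$ be the smallest depth of a price formula that is almost surely within $\varepsilon$ of the value in every market on $[0,T]$ with $|r|,|\eta|\le1$.

**Theorem 9.** *Suppose $a_Ma_N>0$ and $a_M\ne a_N$, and let $\theta=1-\min\{a_M/a_N,a_N/a_M\}$. There is a constant $C$, depending only on $\gamma_M$ and $\gamma_N$, such that for all $T\ge1$ and $0<\varepsilon\le1/4$,*

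$$
\Big|\,k(T,\varepsilon)-\frac{\log T}{\log(1/\theta)}-\log_2\log\frac1\varepsilon\,\Big|\le C .
$$

For expected power utility with $\gamma\ne1$, the hypothesis holds with $\theta=1-\min\{\gamma,1/\gamma\}$. The upper bound is attained by an explicit iteration, each step of which uses one layer of conditional expectations. The lower bound shows that no price formula improves on it by more than a fixed number of layers.

### 4.3. Risk aversion on opposite sides of one

When the exponents have opposite signs, one source of risk acts like a maximizing player and the other like a minimizing one, as in the games of Papadimitriou (1985).

**Proposition 10.** *Suppose $a_Ma_N<0$.*

(a) *There are $c,C>0$ such that $k(T,1/4)\ge cT-C$ for all $T\geq 1$.*

(b) *Computing the value within an error of one is PSPACE-hard for markets with $\eta=0$ and $r\in\{0,1\}$, where $r$ is specified by a Boolean formula in the signs of past unit-time increments of $B$, and $T$ is an integer given in unary.*

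**Proof.** Let $L=(\log2)/\min\{|a_M|,|a_N|\}$. For $c\in\{a_M,a_N\}$, the quantity $c^{-1}\log\big((e^{cy_1}+e^{cy_2})/2\big)$ is within $L$ of $\max\{y_1,y_2\}$ if $c>0$, and within $L$ of $\min\{y_1,y_2\}$ if $c<0$. Each use of Lemma 8 with $p=1/2$ therefore reduces the gap between the values by at most $2L$. This proves (a).

For (b), take a quantified Boolean formula with $j$ variables. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer, 1973). Let the $i$th variable be the sign of the increment on $[i-1,i]$ of $B_1$ or $B_d$. Use the source with positive exponent for an existential variable, and the other source for a universal one.

Let $r=0$ before time $j$. Afterwards, let $r$ be the truth value of the unquantified formula. By backward induction, $\ell_0$ is within $jL$ of $T-j$ if the quantified formula is true, and within $jL$ of zero otherwise. It suffices to take $T-j>2jL+2$. $\square$

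### 4.4. Formulas that use the non-marketed Brownian motion

Let $\mathcal M$ be the set of markets with $\eta=0$ and $|r|\le1$. A *regular formula* is a finite list of continuous processes, with random variables regarded as constant paths. It starts with the coordinates of $B$. Each further entry is defined by one of the following rules, in the same way for all markets in $\mathcal M$.

1. A Borel functional of $(B,\int r\,dt)$.
2. A functional of earlier entries that is bounded and uniformly continuous on bounded sets, in the supremum norm.
3. The martingale $E_t\xi$, where $\xi$ is the terminal value of an earlier entry and is uniformly integrable over $\mathcal M$.
4. The covariation of two listed local martingales; a component $\int Z_i\,dB_i$ of one; or a stochastic integral against one. The integrand must be a nonanticipating functional, as in rule 2, of listed local martingales, their covariations, and $\int r\,dt$.

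Here the listed local martingales are the coordinates of $B$ and those produced by rules 3 and 4. The *output* is the terminal value of the last entry. On $\mathcal M$, formulas (3) and (4) are regular.

**Theorem 11.** *If $a_M\ne a_N$, no regular formula has output $\ell_0$ in every market of $\mathcal M$. In particular, this holds for expected power utility with $\gamma\neq1$.*

## Appendix A. Proofs

### A.1. Proof of Theorem 5

We saw in Section 2.2 that (b) implies (a). Suppose (c) holds. If $\gamma\ne1$, then

$$h(\eta,z)=\frac{|\eta|^2}{2\gamma}+a\eta'z_M+\frac a2|z|^2 .$$

By Itô's lemma, $x=e^{a\ell}$ solves a linear BSDE with terminal value one and driver

$$a\Big(r+c_0+\frac{|\eta|^2}{2\gamma}\Big)x+a\eta'\zeta_M+\beta^{1/\gamma},$$

where $\zeta$ is the diffusion coefficient of $x$. Its solution is (3). If $\gamma=1$, then $h$ does not depend on $z$, and (4) follows. Hence (c) implies (b).

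For the remaining claims, call the agent *locally sensitive* if there is a level $y_0$ with the following property. For every $\delta>0$, there are a window of length below $\delta$, deterministic coefficients on it, and finite-valued payoffs $\xi,\xi'$ in $(y_0-\delta,y_0+\delta)$, determined by the increments of $B$ on the window, such that

$$(V,\xi)\overset{d}{=}(V,\xi')\qquad\text{and}\qquad\mathcal E(\xi)\ne\mathcal E(\xi').$$

Preferences do not depend on time, so the window can be placed anywhere. Lemma A.1 shows that local sensitivity yields the last assertion of the theorem. Lemmas A.2 and A.3 show that its absence implies (c). Together they complete the proof.

**Lemma A.1.** *If the agent is locally sensitive, then for every $k$ and $t<T$ there are $k$-equivalent markets on $[t,T]$ with different values.*

**Proof.** We first record a fact about windows with constant $r$ and $\eta=0$. On constant payoffs, $\mathcal E$ is the flow of an ordinary differential equation. It is continuous and strictly increasing in the payoff. It is also continuous in $r$, and tends to $\pm\infty$ as $r\to\pm\infty$. In particular, the lemma holds for $k=-1$.

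Assume it for $k$, and choose $t<t_1<t_2<t_3<T$. Take two $k$-equivalent markets on $[t_3,T]$ with different values. Graft them on the window $[t_2,t_3]$, with zero coefficients, according to whether the increment of $B_d$ exceeds a threshold $x\in[-\infty,\infty]$.

By Lemma 4(a), these grafts are all $k$-equivalent. Their values are continuous in $x$ and differ at $x=\pm\infty$, so they fill a nondegenerate interval.

Extend the grafts to $[t_1,T]$ with $\eta=0$ and a constant short rate, chosen so that an interior point of that interval is mapped to $y_0$. For some $\delta\in(0,t_1-t)$, we obtain $k$-equivalent markets $A(y)$ on $[t_1,T]$ having each value $y\in(y_0-\delta,y_0+\delta)$.

Now take $\xi,\xi'$ from the definition of local sensitivity, on a window ending at $t_1$. The grafts that continue with $A(\xi)$ and $A(\xi')$ are $(k+1)$-equivalent by Lemma 4(b). Their values are $\mathcal E(\xi)\ne\mathcal E(\xi')$. Extending them back to $t$ with zero coefficients preserves both properties. $\square$

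**Lemma A.2.** *If the agent is not locally sensitive, there are a constant $a$ and a function $q$ such that*

$$h(\eta,z)=h(\eta,0)+q(\eta)'z_M+\frac a2|z|^2. \tag{A.1}$$

*Moreover, $\phi'(y)=-c_1e^{-ay}$ for a constant $c_1\geq0$.*

**Proof.** 1. *Short windows.* Let $\hat B$ be a $d$-dimensional Brownian motion on $[0,3]$, and let $\eta_s$ be a deterministic step function. For a square-integrable $\xi=E\xi+\int_0^3Z^{\xi\prime}d\hat B$, define

$$J(\xi)=E\int_0^3h(\eta_s,Z^\xi_s)\,ds.$$

We claim that $J(\xi)$ depends only on the law of $(\hat B_M,\xi)$.

First let $\xi$ be finite-valued. Use Brownian scaling to map $[0,3]$ to a window of length $3\delta^2$, and take the payoff $\delta\xi$ with $r=-\phi(0)$. With time measured from the start of the window, the processes $\hat\ell_s=\ell_{\delta^2s}/\delta$ and $\hat Z_s=Z_{\delta^2s}$ satisfy

$$\hat\ell_0+\int_0^3\hat Z'd\hat B=\xi+\delta\Lambda,\qquad
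\Lambda=\int_0^3\big(\phi(\delta\hat\ell_s)-\phi(0)+h(\eta_s,\hat Z_s)\big)ds .$$

The bound on $\hat\ell$ and the BMO bound on $\hat Z$ are uniform for $\delta\le1$. Hence $\Lambda$ is bounded in $L^2$, and $E\int|\hat Z-Z^\xi|^2ds=O(\delta^2)$. It follows that

$$\mathcal E(\delta\xi)=\delta E\xi+\delta^2J(\xi)+o(\delta^2).$$

The agent is not sensitive at $y_0=0$, so the claim holds for finite-valued $\xi$. The functional $J$ is continuous on $L^2$. Given two general payoffs with the same joint law with $\hat B_M$, apply the same sequence of finite-valued approximations of the identity to both. This proves the claim.

2. *Non-marketed risk.* Let $\Delta^i$ be the increment of $\hat B$ on $[i-1,i]$. Take the price of risk to be $\eta$ in the first period and zero afterwards. The payoffs

$$w'\Delta_M^1+v'\Delta^1_N\qquad\text{and}\qquad w'\Delta_M^1+|v|\Delta_d^2$$

have the same joint law with $\hat B_M$. Step 1 gives

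$$h(\eta,(w,v))-h(\eta,(w,0))=\kappa(|v|^2),\qquad\text{where }\kappa(x)=h(0,\sqrt x\,e_d)-h(0,0)$$

and $e_d$ is the last coordinate vector. With zero price of risk, comparing $\sqrt x\,\Delta_d^1+\sqrt y\,\Delta_d^2$ with $\sqrt{x+y}\,\Delta_d^2$ shows that $\kappa$ is additive. Since it is continuous, $\kappa(x)=ax/2$ for some $a$.

3. *Marketed risk.* Let $\eta$ be constant, let $s_i$ be the sign of $\Delta^i_d$, and take $w,v\in\mathbb R^n$. The payoffs

$$(w+s_1v)'\Delta_M^2\qquad\text{and}\qquad(w+s_3v)'\Delta^2_M$$

have the same joint law with $\hat B_M$.

For the first, $Z^\xi=(w+s_1v,0)$ in period two, and it vanishes otherwise. For the second, $Z^\xi=(w,0)$ in period two. In period three it is non-marketed, with $E\int_2^3|Z^\xi|^2ds=|v|^2$. Steps 1 and 2 give

$$\tfrac12h(\eta,(w+v,0))+\tfrac12h(\eta,(w-v,0))=h(\eta,(w,0))+\tfrac a2|v|^2 .$$

Thus the continuous function $h(\eta,(w,0))-a|w|^2/2$ is affine in $w$. Together with step 2, this proves (A.1).

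4. *Time.* Let $\Phi(y)=(e^{ay}-1)/a$, with $\Phi(y)=y$ if $a=0$. Define $f$ by $f(\Phi(y))=\Phi'(y)\phi(y)$. On a window $[0,\tau]$, take $\eta=0$, $r=-h(0,0)$, and a payoff depending only on $B_d$. Then $Z_M=0$, and by (A.1) the process $x=\Phi(\ell)$ satisfies

$$x_t=E_t\Big[x_\tau+\int_t^\tau f(x_s)\,ds\Big].$$

Let $x_\tau$ equal $x^+$ or $x^-$ according to the sign of an increment of $B_d$, and put $\bar x=(x^++x^-)/2$. If the increment is taken over $[0,\tau^2]$, then

$$x_0=\bar x+\tfrac\tau2\big(f(x^+)+f(x^-)\big)+o(\tau).$$

If it is taken over $[\tau-\tau^2,\tau]$, then $x_0=\bar x+\tau f(\bar x)+o(\tau)$.

The two values agree when $\tau$ is small and $x^\pm$ are close to any given point of the range of $\Phi$. Hence $f$ is locally midpoint-affine, and therefore affine. Solving for $\phi$ gives $\phi'(y)=-c_1e^{-ay}$, and $c_1\ge0$ because $\phi$ is nonincreasing. $\square$

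**Lemma A.3.** *The conclusions of Lemma A.2 imply (c).*

**Proof.** Put $p=\eta+z_M$ in (1). By (A.1), for all $p$ and $z$,

$$\max_{\psi\in K}\{\psi'p-\Gamma(z_M+\psi,z_N)\}
=\max_{\psi\in K}\{\psi'p-\Gamma(z_M+\psi,0)\}-\frac{1-a}2|z_N|^2 .$$

Take convex conjugates in $p$ and evaluate at $\psi=0\in K$. This gives

$$\Gamma(z)=\Gamma(z_M,0)+\frac{1-a}2|z_N|^2,$$

and strong convexity implies $a<1$.

Let $\Gamma^*$ be the conjugate of $\Gamma(\cdot,0)$. It is $C^1$, its gradient maps onto $\mathbb R^n$, and $\Gamma^*(0)=0$, $\nabla\Gamma^*(0)=0$. Fix $p_0\in\mathbb R^n$ and an interior point $\psi_0$ of $K$. Set $w_0=\nabla\Gamma^*(p_0)-\psi_0$ and $\eta=p_0-w_0$.

For $w$ near $w_0$, the unconstrained maximizer in (1) at $z=(w,0)$ is $\nabla\Gamma^*(\eta+w)-w$, which lies in $K$. Therefore

$$h(\eta,(w,0))=\Gamma^*(\eta+w)-\eta'w-\tfrac12|w|^2 .$$

By (A.1), $\Gamma^*$ has Hessian $(1+a)I_n$ near $p_0$. Since $p_0$ is arbitrary, $\Gamma^*(p)=(1+a)|p|^2/2$. Its gradient is onto, so $a>-1$. Thus $\Gamma$ has the form in (c), with $\gamma=1/(1+a)>1/2$.

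Completing the square in (1) now gives

$$h(\eta,z)=\frac{|\eta|^2}{2\gamma}+a\eta'z_M+\frac a2|z|^2-\frac\gamma2\operatorname{dist}\Big(\frac\eta\gamma+az_M,K\Big)^2 .$$

By (A.1), the squared distance is affine in $z_M$. Being nonnegative, it is constant. If $a\ne0$, this forces $K=\mathbb R^n$.

Finally, suppose there is intermediate consumption. The optimal rate $\rho=-\phi'(y)=c_1e^{-ay}$ is positive and satisfies $g'(\rho e^{-y})=e^y$. Hence $g'(c)=(c_1/c)^\gamma$. $\square$

### A.2. Proof of Theorem 9

Let $a<b$ be the absolute values of the two exponents, so that $\theta=1-a/b$. If both exponents are negative, we work with $-\ell$. We may therefore assume that $H$ has eigenvalues $a$ and $b$. Constants depend only on $\gamma_M$ and $\gamma_N$.

1. *Lower bound.* Iterate Lemma 8 from the initial gap $\Delta_0=T$. After $j$ steps the markets are $(j-1)$-equivalent, and their values differ by some $\Delta_j$.

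The choice $p=e^{-a\Delta_j}$ gives $m(a)\le(\log2)/a$ and $m(b)\ge\theta\Delta_j$. Hence

$$\Delta_{j+1}\ge\theta\Delta_j-\frac{\log2}a,\qquad\text{and so}\qquad\Delta_j\ge\theta^jT-C .$$

There is therefore an integer $j\ge\max\{0,\log T/\log(1/\theta)-C\}$ with $\Delta_j\ge1$.

From then on, take $p=1/2$. A gap $\Delta$ becomes

$$\frac1b\log\cosh\frac{b\Delta}2-\frac1a\log\cosh\frac{a\Delta}2 .$$

This function is positive for $\Delta>0$, is asymptotic to $(b-a)\Delta^2/8$ at zero, and has a positive limit at infinity. It is thus at least $c\min\{\Delta,1\}^2$ for some $c\in(0,1/2]$.

The quantity $c\min\{\Delta,1\}$ is consequently at least squared by each step, so $\Delta_{j+i}\ge c^{2^i}$. Whenever $\Delta_{j+i}>2\varepsilon$, no price formula of depth $j+i-1$ is within $\varepsilon$ of both values. Taking the largest $i\geq0$ for which these bounds guarantee $\Delta_{j+i}>2\varepsilon$ gives the lower bound.

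2. *Preliminaries for the upper bound.* Remove the linear term in (5) by the change of measure whose density is the stochastic exponential of $a_M\int\eta'dB_M$. This density is a price formula of depth zero. Write $\bar P$ for the new measure and $\bar B$ for its Brownian motion. With $|w|_S^2=w'Sw$, the driver becomes

$$F(z)=p_t+\tfrac12z'Hz=p_t+\max_w\big\{w'z-\tfrac12|w|^2_{H^{-1}}\big\},\qquad |p_t|\le C,$$

where $p$ is a function of $(r,\eta)$.

For a BMO integrand $u$, let $P^u$ be the measure under which $\bar B$ has drift $u$. Put $u^*=HZ$, and use stars for objects under $P^{u^*}$. Define

$$\|v\|_*^2=\sup_t\operatorname*{ess\,sup}E_t^*\int_t^T|v_s|^2ds .$$

We have

$$\ell_t=E^*_t\int_t^T\big(p_s-\tfrac12|u_s^*|^2_{H^{-1}}\big)ds. \tag{A.2}$$

Comparison gives $|\ell|\le CT$, and hence $\|u^*\|_*^2\le CT$. We now describe two ways to improve a BMO guess $u$ for $u^*$.

3. *The proximal step.* Let $S=a^{-1}I_d-H^{-1}$, so that $0\le S\le(\theta/a)I_d$. Define

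$$\ell_t^+=\frac1a\log\bar E_t\exp\Big(a\int_t^T\big(p_s-\tfrac12|u_s|_S^2\big)ds+a\int_t^T(Su_s)'d\bar B_s\Big).$$

Since $aS\le I_d$, the exponential is at most $e^{CT}$ times a stochastic exponential. So $\ell^+$ is bounded above. It is bounded below by Jensen's inequality and the BMO property of $u$.

By Itô's lemma, $\ell^+$ solves the BSDE with terminal value zero and driver

$$
\begin{aligned}
F^+(z)&=p+\tfrac a2|z+Su|^2-\tfrac12|u|_S^2\\
&=p+\max_w\big\{w'z-\tfrac12|w|^2_{H^{-1}}-\tfrac12|w-u|_S^2\big\}.
\end{aligned}
$$

Because $\ell^+$ is bounded and $|F^+(z)|\le C(1+|z|^2+|u|^2)$, its integrand $Z^+$ is in BMO. Since $F^+\le F$, comparison gives $\ell^+\le\ell$.

The new guess is the maximizer $u^+=a(Z^++Su)$. The maximand has Hessian $-a^{-1}I_d$, so

$$F^+(Z^+)-u^{*\prime}Z^+=p-\tfrac12|u^*|^2_{H^{-1}}-\tfrac12|u^*-u|_S^2+\tfrac1{2a}|u^*-u^+|^2 .$$

Integrate under $P^{u^*}$ and subtract from (A.2):

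$$\ell_t-\ell^+_t+\frac1{2a}E_t^*\int_t^T|u^*-u^+|^2ds=\frac12E_t^*\int_t^T|u^*-u|_S^2\,ds .$$

It follows that

$$\|u^*-u^+\|_*^2\le\theta\,\|u^*-u\|_*^2. \tag{A.3}$$

4. *The Newton step.* Define instead

$$\ell_t^+=E_t^u\int_t^T\big(p_s-\tfrac12|u_s|^2_{H^{-1}}\big)ds .$$

This process is bounded, and its integrand $Z^+$ is in BMO. The new guess is $u^+=HZ^+$. The differences $D=\ell-\ell^+$ and $\zeta=Z-Z^+$ satisfy

$$dD=-\big((u-u^*)'\zeta+\tfrac12|u-u^*|^2_{H^{-1}}\big)dt+\zeta'dB^*,\qquad D_T=0 .$$

Let $e=\|u-u^*\|_*$ and $\Lambda=e\|\zeta\|_*+e^2/(2a)$. By the Cauchy–Schwarz inequality, the conditional expected total variation of the drift on $[t,T]$ is at most $\Lambda$. Thus $|D|\le\Lambda$, and Itô's lemma for $D^2$ gives $\|\zeta\|_*^2\le2\Lambda^2$.

If $e\le1/(2\sqrt2)$, these inequalities yield

$$|\ell-\ell^+|\le\frac{e^2}a,\qquad \|u^*-u^+\|_*\le\sqrt2\,\frac ba\,e^2. \tag{A.4}$$

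5. *Counting layers.* Start from $u=0$. By (A.3), $\log T/\log(1/\theta)+C$ proximal steps make $e\le a/(2\sqrt2\,b)$. By (A.4), a further $\log_2\log(1/\varepsilon)+C$ Newton steps make $|\ell_0-\ell_0^+|\le\varepsilon$.

Each step uses $u$ only through the martingales $\int u_M'd\bar B_M$ and $\int u_N'd\bar B_N$ and their quadratic variations, because $H$ and $S$ are scalar on each block. It takes one layer of conditional expectations, with changes of measure handled by Bayes' rule.

The martingale $\int Z^{+\prime}d\bar B$ is then recovered from $\ell^+$ by subtracting the drift, which is expressed through $p$ and covariations. Splitting it into its marketed and non-marketed parts gives the two martingales for $u^+$. By Section 2.2, none of this adds depth. The result of $j$ steps is therefore a price formula of depth $j$. $\square$

### A.3. Proof of Theorem 11

Suppose a regular formula with $k$ entries has output $\ell_0$ throughout $\mathcal M$. Apply Lemma 8 $k+1$ times with $p=1/2$, letting each period that uses $B_d$ have length $\tau$. This gives two markets in $\mathcal M$ whose values do not depend on $\tau$ and differ by some $\Delta>0$. In both, $r$ has only two possible paths, which also do not depend on $\tau$.

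1. *Stability.* We will evaluate the list in Brownian filtrations that may contain an extra source. There, the $d$th component of a local martingale is defined as the remainder after removing the first $d-1$ components.

Consider two sequences of evaluations in a common filtration, with the same $B_1,\dots,B_{d-1}$. Suppose the entries so far are bounded in probability and their differences tend to zero in probability, in the supremum norm. Then the same holds for a new entry given by any of rules 2–4:

- For rule 2, this is the definition.
- For rule 3, it follows from Doob's inequality, provided both sequences of variables $\xi$ are uniformly integrable.
- For rule 4, a sequence of continuous local martingales starting at zero tends to zero, or is bounded, in probability exactly when their quadratic variations do. Apply this together with the Kunita–Watanabe inequality.

2. *Truncation.* Work backward through the occurrences of rule 3, truncating each $\xi$ at a high level. At each stage, the variable being truncated is uniformly integrable over $\mathcal M$, and all later variables $\xi$ are already bounded.

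By step 1, the levels can be chosen so that, in every market of $\mathcal M$, the new output is within $\Delta/5$ of $\ell_0$ with probability at least $0.9$. We use this truncated formula from now on.

3. *Replacing the last coordinate.* Take independent Brownian motions $B_1,\dots,B_{d-1},\tilde B_d,B_{d+1}$, with their joint filtration. Let $O_\tau$ be the union of the $k+1$ periods of length $\tau$, and define

$$dB^\tau_d=1_{O_\tau^c}\,d\tilde B_d+1_{O_\tau}\,dB_{d+1}.$$

Realize the two markets using $B^\tau=(B_1,\dots,B_{d-1},B_d^\tau)$. This is a Brownian motion in the joint filtration, so the extra information does not affect the formula.

Evaluate the formula a second time, with the same $r$ and the same filtration, but with $\tilde B=(B_1,\dots,B_{d-1},\tilde B_d)$ in place of $B^\tau$. As $\tau\to0$, $B^\tau-\tilde B$ tends to zero uniformly in probability.

Both processes have Wiener law, and $r$ has only two possible paths. Lusin's theorem therefore shows that the differences between entries of type 1 tend to zero in probability, and these entries are bounded in probability. By step 1, the difference between the two outputs tends to zero in probability.

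In the second evaluation, $r$ is built from $B_1$ and $B_{d+1}$, and the formula refers only to $\tilde B$ and $r$. It is thus a price formula of depth at most $k$, with $\tilde B$ in the role of $B_M$ and $B_{d+1}$ in the role of $B_N$. At each use of Lemma 8, the selection is independent of the path of $\tilde B$ on the window. By Lemma 4(b), the two markets are $k$-equivalent in this setting, so the second output has the same law in both.

For small $\tau$, this common law assigns probability at least $0.8$ to each of two disjoint intervals, of radius $\Delta/4$ around the two values. This is a contradiction. $\square$
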